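# Deep Convolutional Networks and Minimal Cuts: A Proof Without Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

The channel numbers of a convolutional network limit the correlations it can model. For deep convolutional arithmetic circuits, Levine, Yakira, Cohen and Shashua made this quantitative. For any partition of the input, the matricization rank of the weights tensor is almost always at least the minimal cut of the network's graph, computed after rounding the channel numbers down to powers of an integer $p$. Their proof routes edge-disjoint paths through an auxiliary network and then adapts them to same-channel pooling. We prove the full theorem by a short induction over the layers, with no paths, flows or auxiliary network. The proof rests on a count: each channel can set one entry of a matrix, and the recursion for the minimal cut never asks a layer for more entries than it has channels. The same induction gives the corresponding lower bound for pooling windows of any size.

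## 1 Introduction

Choosing the width of each layer in a deep network amounts to choosing which dependencies among its inputs it can express. In a *convolutional arithmetic circuit* (ConvAC), a network with linear activations and product pooling, this inductive bias can be measured algebraically. Each output is described by a tensor (Cohen et al., 2016), and the dependence between two groups of inputs is measured by the rank of a matricization of that tensor (Cohen and Shashua, 2017). In physical terms, this rank is the Schmidt measure of entanglement.

Levine et al. (2017) represented the deep ConvAC as a Tensor Network and compared this rank with the minimal multiplicative cut of its graph. The cut is easily seen to be an upper bound. Their main theorem is a lower bound, which matches the upper bound whenever all channel numbers are powers of one integer.

Their proof (appendix B.2 of that paper) is the only one we know for the full statement. It follows Cui et al. (2016), who treat networks in which every tensor may be chosen freely. After a reduction to rounded dimensions, each edge is split into parallel edges of dimension $p$, and Menger's theorem supplies edge-disjoint paths. A ConvAC poses a further difficulty, because its pooling vertices carry fixed $\delta$ tensors. The proof therefore uses the integral flow theorem to align the directions of the paths, arranges them into "$\delta$ restricted" paths, and finally contracts a global assignment of weights built from them.

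In this work we replace that construction by two short lemmas. The first computes the minimal cut of a subtree from those of its two children. The second shows that the network's matrices can follow this computation. Same-channel pooling needs no separate treatment, and rounding needs no separate reduction. The only outside fact we use, which the original proof also uses, is that a non-zero polynomial vanishes on a set of measure zero.

Several ingredients have precedents. The first lemma is an instance of the dynamic program for weighted parsimony on a tree (Sankoff, 1975). Writing a ConvAC as a recursion of Kronecker products, and passing from one choice of weights to almost all choices, follow Cohen et al. (2016) and Cohen and Shashua (2017). The latter paper also gives a recursive upper bound on the rank, and a lower bound drawn from the first hidden layer. Expanding a tensor one position at a time is a folklore way to bound its CP rank. Our contribution is the induction hypothesis of lemma 4, under which this crude expansion fits within the available channels.

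Related rank formulas are known in other settings. Buczyńska (2018) studies generic matricization ranks of tree networks with unconstrained tensors. In phylogenetics, Casanellas and Fernández-Sánchez (2011) and Snyman et al. (2021) determine these ranks for Markov models on trees, the latter by means of disjoint paths. Those models have the structure of a ConvAC with the same number of channels everywhere, whereas the theorem considered here concerns unequal numbers.

Sec. 2 fixes notation. Sec. 3 states the bounds and explains the idea of the proof, and sec. 4 discusses its scope. The complete proofs are in appendix A, and appendix B treats larger pooling windows.

## 2 Preliminaries

### 2.1 Matricizations and Kronecker Products

We write $[n]=\{1,\dots,n\}$, and $I_n$ for the identity matrix. Given a tensor $\mathcal A$ and a partition $(A,B)$ of its modes, the *matricization* $[\![\mathcal A]\!]_{A,B}$ is the matrix whose rows are indexed by the indices in $A$ and whose columns are indexed by those in $B$, both in lexicographic order. An empty set of modes gives a single row or column. Matricization turns the tensor product $\otimes$ into the Kronecker product $\odot$, where
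$$(P\odot Q)_{(i,i'),(j,j')}=P_{ij}\,Q_{i'j'}.$$

A *matrix unit* has one entry equal to $1$ and all others equal to $0$. Every matrix unit of size $s's''\times t't''$ is the Kronecker product of a matrix unit of size $s'\times t'$ and one of size $s''\times t''$.

We say that a list $(F_\gamma)$ of equally sized matrices *contains* a list $(H_\gamma)$ if a single selection and reordering of rows and columns turns $F_\gamma$ into $H_\gamma$ for every $\gamma$. Containment is transitive.

### 2.2 The Deep Convolutional Arithmetic Circuit

The network has $N=2^L$ input patches, $M$ representation channels, $r_l$ channels in hidden layer $l=0,\dots,L-1$, and $Y$ outputs. Set $r_{-1}=M$ and $r_L=Y$.

A *unit* is a pair $v=(l,j)$, with level $0\le l\le L$ and location $j\in[N/2^l]$. For $l\ge1$ its children are $v'=(l-1,2j-1)$ and $v''=(l-1,2j)$. Each unit holds its own weight vectors $\mathbf a^{v,\gamma}\in\mathbb R^{r_{l-1}}$, $\gamma\in[r_l]$. Thus, as in the theorem of Levine et al., weights may vary with location. They define tensors
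$$
\phi^{v,\gamma}=\mathbf a^{v,\gamma}\quad(l=0),\qquad
\phi^{v,\gamma}=\sum_{k=1}^{r_{l-1}}a^{v,\gamma}_k\,\phi^{v',k}\otimes\phi^{v'',k}\quad(l\ge1). \tag{1}
$$
The *weights tensor* of output $y$ is $\mathcal A^y=\phi^{(L,1),y}$.

Fix a partition $(A,B)$ of $[N]$. Let $F^v_\gamma$ be the matricization of $\phi^{v,\gamma}$ with respect to the partition induced on the inputs below $v$. For $v=(0,j)$ this is the vector $\mathbf a^{v,\gamma}$, written as a column if $j\in A$ and as a row if $j\in B$. At higher levels,
$$
F^v_\gamma=\sum_{k=1}^{r_{l-1}}a^{v,\gamma}_k\,F^{v'}_k\odot F^{v''}_k. \tag{2}
$$
At the root, $F^{(L,1)}_y=[\![\mathcal A^y]\!]_{A,B}$.

## 3 How the Channel Numbers Control the Rank

### 3.1 The Network's Graph and Its Cuts

The Tensor Network of eq. 1 is a tree $G$. It has a vertex for each unit, together with two further kinds of vertices:

- For each $j\in[N]$, an input vertex, joined to the unit $(0,j)$ by an edge of bond dimension $M$.
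- For each unit $v$ of level $l\ge1$, a pooling vertex $\delta_v$, joined to $v$, $v'$ and $v''$ by three edges of bond dimension $r_{l-1}$.

A *cut* places every vertex on side $A$ or side $B$, with each input vertex on the side given by the partition. Let $C$ be the set of edges whose ends lie on different sides. The weight $W_C$ is the product of their bond dimensions.

For an integer $p\ge2$, the *rounded weight* $W^p_C$ is the same product with each bond dimension replaced by the largest power of $p$ not exceeding it. The power $p^0=1$ is allowed.

### 3.2 Bounds on the Matricization Rank

The following two statements are those of Levine et al. (2017, sec. 7.2). They hold for all channel numbers, every partition $(A,B)$ and every output $y$. The first is standard, and is included for completeness.

**Claim 1.** *For every choice of weights,* $\operatorname{rank}[\![\mathcal A^y]\!]_{A,B}\le\min_C W_C$.

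*Proof.* Given in appendix A.1. ∎

**Theorem 2.** *For all weights outside a set of Lebesgue measure zero,*
$$\operatorname{rank}[\![\mathcal A^y]\!]_{A,B}\ \ge\ \max_{p}\,\min_C W^p_C .$$

*Proof.* Given in appendix A.2. ∎

In particular, if $M,r_0,\dots,r_{L-1}$ are powers of one integer, the rank almost always equals the minimal cut.

### 3.3 One Channel per Entry

A subtree has two minimal cuts, $\alpha$ and $\beta$, according to the side on which its top vertex is placed. Let $\mu=\min(\alpha,\beta)$. We show that each output channel of the subtree can produce an $\alpha\times\beta$ submatrix $I_\mu\odot X$, with the block $X$ chosen freely for each channel. The identity records the rank achieved so far, and $X$ is the freedom left to the layers above.

Such a matrix is cheap to build because it is sparse. Its blocks are single rows or single columns, so they cover only $\max(\alpha,\beta)$ positions. For example, suppose that one child can produce any column of length $4$ and the other any row of length $2$. With four pooling channels, one per non-zero position, their parent can produce every matrix
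$$
I_2\odot\begin{pmatrix}x_1\\x_2\end{pmatrix}=\begin{pmatrix}x_1&0\\x_2&0\\0&x_1\\0&x_2\end{pmatrix}.
$$
In general, the identity factors already built by the two children come for free. The recursion for the minimal cut says that, once these are factored out, there are no more positions than channels.

## 4 Discussion

The proof shows where the rounding in theorem 2 comes from. Powers of $p$ are needed only to make the block sizes integers, so that the rank achieved in a subtree can be factored out of its matrices without remainder.

The induction uses the tree structure of the network. It does not replace the theorem of Cui et al. (2016) on graphs with cycles, where flows remain the natural tool. It does not depend on the tree being binary, however, and so it also covers the $2\times2$ pooling windows used for images (appendix B).

## Appendix A. Deferred Proofs

### A.1 Upper Bound on the Rank

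*Proof of claim 1.* Unrolling eq. 1 writes $\mathcal A^y_{d_1\dots d_N}$ as a sum over all assignments of an index to each edge of $G$. Each term is a product of one factor per vertex:

- A unit contributes the weight specified by its indices, with the output index of the root fixed to $y$.
- A pooling vertex contributes the indicator that its three indices agree.
- Input vertex $j$ contributes the indicator that its index is $d_j$.

Take a cut and fix the indices on $C$, which can be done in $W_C$ ways. The remaining sum is the product of a sum on side $A$, depending only on $(d_j)_{j\in A}$, and a sum on side $B$, depending only on $(d_j)_{j\in B}$. Hence $[\![\mathcal A^y]\!]_{A,B}$ is a sum of $W_C$ matrices of rank at most one. ∎

### A.2 Lower Bound on the Rank

We first compute the minimal cuts (lemma 3), then choose the weights (lemma 4), and then deduce the theorem.

Fix $p\ge2$, and let $c_l$ be the largest power of $p$ not exceeding $r_l$. For a unit $v$, let $G_v$ be the subtree of $G$ consisting of $v$ and everything below it. Define:

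- $\alpha_v$, the least rounded weight of a cut of $G_v$ with $v$ on side $B$;
- $\beta_v$, the least rounded weight of a cut of $G_v$ with $v$ on side $A$;
- $\mu_v=\min(\alpha_v,\beta_v)$.

All three are powers of $p$. For $v=(0,j)$, the pair $(\alpha_v,\beta_v)$ is $(c_{-1},1)$ if $j\in A$, and $(1,c_{-1})$ if $j\in B$. From now on we drop the subscript $v$, and mark the quantities of $v'$ and $v''$ by primes.

**Lemma 3.** *For a unit $v$ of level $l\ge1$,*
$$\alpha=\min(\alpha'\alpha'',\ c_{l-1}\mu'\mu''),\qquad \beta=\min(\beta'\beta'',\ c_{l-1}\mu'\mu'').$$

*Proof.* The tree $G_v$ consists of $G_{v'}$, $G_{v''}$ and the three edges at $\delta_v$. Put $v$ on side $B$. Among cuts that avoid these three edges, $v'$ and $v''$ lie on side $B$, and the least weight is $\alpha'\alpha''$. Every other cut has weight at least $c_{l-1}\mu'\mu''$.

To see that $\alpha\le c_{l-1}\mu'\mu''$, take cheapest cuts of $G_{v'}$ and $G_{v''}$, and put $\delta_v$ with the majority of its three neighbors. At most one of its edges is then cut. The formula for $\beta$ is symmetric. ∎

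**Lemma 4.** *Let $v$ be a unit of level $l$, and let $X_1,\dots,X_{r_l}$ be any real matrices of size $\frac\alpha\mu\times\frac\beta\mu$. The weights in $G_v$ can be chosen so that $(F^v_\gamma)$ contains $(I_\mu\odot X_\gamma)$.*

*Proof.* We use induction on $l$. For $v=(0,j)$ we have $\mu=1$, and $X_\gamma$ is a column (if $j\in A$) or a row (if $j\in B$) of length $c_{-1}\le M$. Copy it into the first entries of $\mathbf a^{v,\gamma}$.

Let $l\ge1$ and put $n=\mu'\mu''$. Lemma 3 gives
$$
n\le\alpha\le\alpha'\alpha'',\qquad n\le\beta\le\beta'\beta'',\qquad \max(\alpha,\beta)\le r_{l-1}\,n. \tag{3}
$$
Since $\mu\ge n$ and both are powers of $p$, the ratio $\mu/n$ is an integer. The matrix $I_{\mu/n}\odot X_\gamma$ has size $\frac\alpha n\times\frac\beta n$. By eq. 3, we can append zero rows and columns to obtain a matrix $H_\gamma$ of size $\frac{\alpha'\alpha''}n\times\frac{\beta'\beta''}n$. All the $H_\gamma$ vanish outside the same $\mu/n$ blocks, and the number of positions in these blocks is
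$$
\frac\mu n\cdot\frac\alpha\mu\cdot\frac\beta\mu=\frac{\max(\alpha,\beta)}{n}\le r_{l-1}.
$$

Give each of these positions its own channel $k\in[r_{l-1}]$. Factor the matrix unit of that position as $E'_k\odot E''_k$, with factors of sizes $\frac{\alpha'}{\mu'}\times\frac{\beta'}{\mu'}$ and $\frac{\alpha''}{\mu''}\times\frac{\beta''}{\mu''}$. Let $a^{v,\gamma}_k$ be the entry of $H_\gamma$ at that position. For unused channels, set $E'_k$, $E''_k$ and $a^{v,\gamma}_k$ to zero. Then
$$H_\gamma=\sum_k a^{v,\gamma}_k\,E'_k\odot E''_k .$$

The subtrees $G_{v'}$ and $G_{v''}$ have separate weights. By induction, choose these so that $(F^{v'}_k)$ contains $(I_{\mu'}\odot E'_k)$ and $(F^{v''}_k)$ contains $(I_{\mu''}\odot E''_k)$. In eq. 2, keep the pairs of selected rows and the pairs of selected columns. This shows that $(F^v_\gamma)$ contains the list
$$\sum_k a^{v,\gamma}_k\ I_{\mu'}\odot E'_k\odot I_{\mu''}\odot E''_k,\qquad\gamma\in[r_l].$$
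Exchanging the two middle factors reorders rows and columns in a way that does not depend on $k$ or $\gamma$. It yields $(I_n\odot H_\gamma)$, which contains $(I_n\odot I_{\mu/n}\odot X_\gamma)=(I_\mu\odot X_\gamma)$. ∎

*Proof of theorem 2.* The values $\min_C W^p_C$ are integers bounded by $\min_C W_C$, so some $p$ attains their maximum. Use this $p$, and let $v$ be the root. Then $G_v=G$ and $\mu=\min_C W^p_C$.

Apply lemma 4 with all entries of every $X_\gamma$ equal to $1$. For the resulting weights, $[\![\mathcal A^y]\!]_{A,B}=F^v_y$ contains $I_\mu$, so one of its $\mu\times\mu$ minors is non-zero. By eq. 2, this minor is a polynomial in the weights. The zero set of a non-zero real polynomial has Lebesgue measure zero (see e.g. Caron and Traynor, 2005), and outside this set the rank is at least $\mu$. ∎

## Appendix B. Pooling Windows of General Size

Now allow non-overlapping pooling windows of any size. A unit $v$ of level $l\ge1$ may then have any number of children. Number the inputs in the order of the leaves of the resulting tree. The products in eqs. 1 and 2 run over all children of $v$, and $\delta_v$ is joined to $v$ and to each of them.

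For this setting, Levine et al. (2017, appendix C) define a modified weight $\tilde W_C$. Each cut input edge contributes a factor $M$. Each pooling vertex with at least one cut edge contributes its bond dimension exactly once. They prove that $\min_C\tilde W_C$ is an upper bound on the rank.

Our induction supplies the corresponding lower bound. Let $\tilde W^p_C$ denote the modified weight with rounded dimensions. When all dimensions are equal, the result corresponds to the vertex-cut formula of Snyman et al. (2021).

**Theorem 5.** *For any non-overlapping pooling windows, and all weights outside a set of Lebesgue measure zero,*
$$\max_p\min_C\tilde W^p_C\ \le\ \operatorname{rank}[\![\mathcal A^y]\!]_{A,B}\ \le\ \min_C\tilde W_C .$$

*Proof.* In appendix A.1, a term vanishes unless all cut edges at the same pooling vertex carry the same index. This leaves at most $\tilde W_C$ terms, which gives the upper bound.

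For the lower bound, define $\alpha_v,\beta_v,\mu_v$ using $\tilde W^p_C$. Put $n=\prod_u\mu_u$, where $u$ runs over the children of $v$. Lemma 3 becomes
$$\alpha_v=\min\Big(\prod_u\alpha_u,\ c_{l-1}n\Big),\qquad \beta_v=\min\Big(\prod_u\beta_u,\ c_{l-1}n\Big).$$
Its proof is the same, except that the majority rule is no longer needed: on either side, $\delta_v$ contributes at most $c_{l-1}$.

In the proof of lemma 4, pad $H_\gamma$ to size $\prod_u\frac{\alpha_u}{\mu_u}\times\prod_u\frac{\beta_u}{\mu_u}$. The number of positions is still $\max(\alpha_v,\beta_v)/n\le r_{l-1}$. Factor each matrix unit into one matrix unit per child, and apply the induction hypothesis to every child. Moving all identity factors to the front gives $(I_n\odot H_\gamma)$ as before. The proof of theorem 2 then applies unchanged. ∎
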